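# The Slope Limit of Decoupled Line-of-Sight Formation Path Following – With Proofs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how steep a path may be when a formation of underwater vehicles is steered by separate horizontal and vertical line-of-sight laws. We study the guidance law of Matouš, Pettersen and Paliotta, who assume slopes below 45°. If the vehicles realize their velocity commands, the barycenter converges globally up to an explicit slope $\theta^*\approx79.8^\circ$, for any curvature and any number of vehicles. This limit is exact when the along-track gain is at least one fifth of the speed: every steeper, sufficiently wide helix then has a stable false orbit. No gain raises the limit beyond 81°, and with a constant lookahead distance the limit is zero. The failure persists for underactuated vehicles with exact autopilots, under sign conditions on the model, a weak current and a weak restoring term in heave. Clipping one angle removes the limit from the guidance law.

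## I. Introduction

Autonomous underwater vehicles (AUVs) often change depth along helices and other paths that turn and climb at once. A common way to follow such paths is line-of-sight (LOS) guidance, whose planar form is uniformly semiglobally exponentially stable [2].

There are two ways to extend LOS guidance to 3D. In the *composed* approach, the corrections are rotations in the path frame [3], [4]. The commanded velocity then points toward the path at any slope. In the *decoupled* approach, one correction is added to the pitch angle of the path and another to its yaw angle [1], [5], [6]. This suits separate depth and heading autopilots, but its behavior on space curves is less well understood. Coates and Fossen [6] analyze an adaptive version on straight lines and extend the analysis to paths that are piecewise horizontal or contained in a vertical plane. On other paths, they treat the twist of the path frame as a perturbation.

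Matouš, Pettersen and Paliotta [1] combine decoupled LOS guidance with null-space-based behavioral (NSB) formation control [7], [8]. Following [9], they let the lookahead distance grow with the error. Their stability theorem restricts the slope to less than 45°, which keeps a cosine in the proof positive.

This paper asks whether the law has a real slope limit, and where it lies. We compute the limit for every growth rate of the lookahead distance, assuming exact velocity tracking and an explicit lower bound on the along-track gain. Up to the limit, convergence is global for all gains and curvatures. Beyond it, the formation can settle on a wrong helix or escape to infinity, however small the curvature is. We also find the largest ball of initial errors that converges for all paths of a given slope and all gains. To our knowledge, neither the limit nor the false orbits have been reported. The Lyapunov function is the usual one [1], [3], and the two-time-scale method is classical [10].

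Sections II–IV present the model, the objective and the control system. Section V contains the results, Section VI evaluates them numerically, and Section VII concludes. The lemmas are proved in the appendices.

## II. Model

We use the model of [1] in North-East-Down coordinates. Let $\mathbf R(\theta,\psi)=\mathbf R_z(\psi)\mathbf R_y(\theta)$. Vehicle $i\in\{1,\dots,n\}$ has position $\mathbf p_i$, pitch $\theta_i$, yaw $\psi_i$, and surge, sway and heave velocities $u_i,v_i,w_i$. They satisfy

$$
\begin{aligned}
\dot{\mathbf p}_i&=\mathbf R(\theta_i,\psi_i)[u_i,v_i,w_i]^{\rm T},\\
\dot v_i&=X_v\,\dot\psi_i\cos\theta_i+Y_v\,(v_i-v_c),\\
\dot w_i&=X_w\,\dot\theta_i+Y_w\,(w_i-w_c)+G_0\sin\theta_i .
\end{aligned}\tag{1}
$$

Here $[u_c,v_c,w_c]^{\rm T}$ is the constant current $\mathbf V_c$ expressed in the body frame, and $G_0$ is a constant. The coefficients $X_v,Y_v,X_w,Y_w$ are affine in $(u_i,u_c)$. Autopilots control $u_i$, $\theta_i$ and $\psi_i$.

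The dynamics (1) are used only in Lemma 3 and Theorem 3, under the following assumption. Let $U>0$ be the path-following speed.

**Assumption 1.** At $(u_i,u_c)=(U,0)$, we have $Y_v<0$, $Y_w<0$, $U+X_v>0$ and $U-X_w>0$.

*Remark:* The first two conditions say that sway and heave are damped. The last two say that turning the hull initially turns the velocity the same way.

## III. Control Objectives

The path $\mathbf p_p(\xi)$, $\xi\in\mathbb R$, is $\mathcal C^2$ and parametrized by arc length. Its tangent has pitch $\theta_p$ and yaw $\psi_p$. We write $\kappa=\theta_p'$, $\iota=\psi_p'$ and $\mathbf R_p=\mathbf R(\theta_p,\psi_p)$. The *slope* of the path is $\sup|\theta_p|$.

The path-following error of the barycenter $\mathbf p_b=\frac1n\sum_i\mathbf p_i$ is

$$
\mathbf e=[x,y,z]^{\rm T}=\mathbf R_p^{\rm T}\big(\mathbf p_b-\mathbf p_p(\xi)\big).
$$

The formation is given by constant offsets $\mathbf p_{f,i}$ with zero sum. The formation errors are $\tilde{\boldsymbol\sigma}_i=\mathbf R_p^{\rm T}(\mathbf p_i-\mathbf p_b)-\mathbf p_{f,i}$.

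For fixed gains, we call $\bar\theta\in(0,\pi/2)$ *admissible* if $\mathbf e\to0$ from every initial condition and on every path of slope at most $\bar\theta$, provided the vehicles realize their velocity commands. Our goal is to find the admissible slopes.

## IV. Control System

This section recalls the controller of [1], with one added parameter $\mu$.

### A. Line-of-Sight Guidance

Let $\Delta_0>0$ and $\mu\ge0$, and define

$$
\Delta=\sqrt{\Delta_0^2+\mu^2\|\mathbf e\|^2},\qquad Y=y/\Delta,\qquad Z=z/\Delta .
$$

The law of [1] has $\mu=1$, and $\mu=0$ gives a constant lookahead distance. The commanded angles and velocity are

$$
\gamma=\theta_p+\arctan Z,\qquad \chi=\psi_p-b,\qquad b=\arctan Y,\tag{2}
$$

$$
\mathbf v_{\rm LOS}=U[\cos\gamma\cos\chi,\ \cos\gamma\sin\chi,\ -\sin\gamma]^{\rm T}.
$$

With $S=\sin\theta_p$ and $C=\cos\theta_p$, the components of the unit vector $\mathbf R_p^{\rm T}\mathbf v_{\rm LOS}/U$ are

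$$
\begin{aligned}
\Omega_x&=S\sin\gamma+C\cos\gamma\cos b,\\
\Omega_y&=-\cos\gamma\sin b,\\
\Omega_z&=-C\sin\gamma+S\cos\gamma\cos b .
\end{aligned}\tag{3}
$$

We will use the identities

$$
S\Omega_x-C\Omega_z=\sin\gamma,\qquad \Omega_x=\cos(\gamma-\theta_p)-C\cos\gamma\,(1-\cos b).\tag{4}
$$

### B. NSB Tasks

The stacked velocity command is

$$
\mathbf v_{\rm NSB}=\mathbf v_{d,1}+(\mathbf I-\mathbf J_1^\dagger\mathbf J_1)\big(\mathbf v_{d,2}+(\mathbf I-\mathbf J_2^\dagger\mathbf J_2)(\mathbf 1_n\otimes\mathbf v_{\rm LOS})\big).
$$

Here $\mathbf J_1$ and $\mathbf J_2$ are the Jacobians of the collision-avoidance and formation tasks, and $\mathbf v_{d,j}$ lies in the range of $\mathbf J_j^\dagger$. Both tasks depend only on relative positions, so these ranges are orthogonal to common translations. Hence the mean of the $n$ commands is $\mathbf v_{\rm LOS}$, even during collision avoidance (cf. [4]).

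When collision avoidance is inactive and the formation gain is $\lambda\mathbf I$ with $\lambda>0$,

$$
\mathbf v_{{\rm NSB},i}=\mathbf v_{\rm LOS}+\dot{\mathbf R}_p\mathbf p_{f,i}-\lambda\mathbf R_p\tilde{\boldsymbol\sigma}_i .\tag{5}
$$

Let $U_i^c$, $\gamma_i^c\in[-\pi/2,\pi/2]$ and $\chi_i^c$ be the speed, flight-path angle and course of this vector. Let $\gamma_i$ and $\chi_i$ be the corresponding angles of $\dot{\mathbf p}_i$. *Exact autopilots* enforce the references of [1]:

$$
\begin{gathered}
u_i=\tfrac12U_i^c\big(1+\cos(\gamma_i^c-\gamma_i)\cos(\chi_i^c-\chi_i)\big),\\
\theta_i=\gamma_i^c+\arctan\frac{w_i}{u_i},\qquad
\psi_i=\chi_i^c-\arcsin\frac{v_i}{\sqrt{u_i^2+v_i^2+w_i^2}} .
\end{gathered}\tag{6}
$$

Since the LOS angles are first converted to a vector, $\gamma>\pi/2$ does not command inverted flight. It commands an ordinary climb at the angle $\pi-\gamma$ on the opposite course.

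### C. Path Parametrization

With an along-track gain $k>0$, the path variable obeys

$$
\dot\xi=\mathbf p_p'(\xi)^{\rm T}\dot{\mathbf p}_b+k\,h(x),\qquad h(x)=\frac{x}{\sqrt{1+x^2}} .\tag{7}
$$

If the vehicles realize their velocity commands, then $\dot{\mathbf p}_b=\mathbf v_{\rm LOS}$. This gives the *guidance loop*

$$
\dot{\mathbf e}=\begin{bmatrix}-kh(x)\\U\Omega_y\\U\Omega_z\end{bmatrix}-\dot\xi\begin{bmatrix}-\iota S\\ \kappa\\ \iota C\end{bmatrix}\times\mathbf e,\qquad \dot\xi=U\Omega_x+kh(x).\tag{8}
$$

It does not depend on $n$. Its solutions are complete because $\dot{\mathbf p}_b$ and $\dot\xi$ are bounded.

## V. Closed-Loop Analysis

Let $N=\sqrt{1+Y^2}$. By (2), $\cos\gamma=(C-SZ)/\sqrt{1+Z^2}$ and $\sin\gamma=(S+CZ)/\sqrt{1+Z^2}$. Substituting these into (3) gives $Y\Omega_y+Z\Omega_z=-W/\sqrt{1+Z^2}$, where

$$
W=Z^2+(C-SZ)\Big(1-\frac1N\Big)(N+1+SZ).\tag{9}
$$

Therefore, along (8),

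$$
\frac{d}{dt}\frac{\|\mathbf e\|^2}{2}=-kxh(x)-\frac{U\Delta\,W}{\sqrt{1+Z^2}} .\tag{10}
$$

This identity retains the term $-US\cos\gamma\,(1-\cos b)$ of $\dot z$. In [1], that term is included in the perturbation $G_z$, but it does not vanish with the autopilot errors.

The function $W$ is unchanged by $(\theta_p,Z)\mapsto(-\theta_p,-Z)$. For $\theta_p=\theta\in(0,\pi/2)$ and $Z>\cot\theta$, define

$$
P=\frac{CZ(CZ+S)}{SZ-C},\qquad N_\theta(Z)=\frac{P+\sqrt{P^2+4(1+SZ)}}{2},
$$

$$
D(\theta)=\min_{Z>\cot\theta}\sqrt{Z^2+N_\theta(Z)^2-1}.\tag{11}
$$

We need two lemmas.

**Lemma 1.**

1. If $|\theta_p|<\pi/2$, $(Y,Z)\ne0$ and $\cos\gamma\ge0$, then $W>0$.
2. For $\theta_p=\theta\in(0,\pi/2)$, the least norm of a nonzero $(Y,Z)$ with $W\le0$ is $D(\theta)$. The function $D$ is a decreasing homeomorphism onto $(0,\infty)$, and $D(\theta)\sim4/\theta^2$ as $\theta\to0$.
3. Every circle about the origin of radius greater than $D(\theta)$ contains a point with $Y>0$ and $Z>\cot\theta$ at which $W=0$ and $\partial W/\partial\varphi>0$. Here $\varphi$ is the polar angle of $(Y,Z)$.
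4. $D(80^\circ)<1<D(79.5^\circ)$.

*Proof:* See Appendix A. ∎

**Lemma 2.** Consider

$$
\dot{\boldsymbol\zeta}=F(\boldsymbol\zeta,\boldsymbol\eta,\iota,\boldsymbol\epsilon),\qquad \dot{\boldsymbol\eta}=\iota H(\boldsymbol\zeta,\boldsymbol\eta,\iota,\boldsymbol\epsilon).\tag{12}
$$

Let $F$ and $H$ be smooth near $(\boldsymbol\zeta^0,\boldsymbol\eta^0,0,\mathbf 0)$ and vanish there. Suppose that $F_\zeta$ and $\mathbf A=H_\eta-H_\zeta F_\zeta^{-1}F_\eta$ are Hurwitz at this point.

1. For all small constants $\iota>0$ and $\boldsymbol\epsilon$, there is a locally exponentially stable equilibrium. It tends to $(\boldsymbol\zeta^0,\boldsymbol\eta^0)$ as $(\iota,\boldsymbol\epsilon)\to0$.
2. The point $(\boldsymbol\zeta^0,\boldsymbol\eta^0)$ has arbitrarily small neighborhoods that are forward invariant for all sufficiently small continuous signals $\iota(t)>0$ and $\boldsymbol\epsilon(t)$.

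*Proof:* See Appendix B. ∎

We define the *slope limit* by

$$
\theta^*(\mu)=D^{-1}(1/\mu)\quad(\mu>0),\qquad\theta^*(0)=0 .
$$

By Lemma 1, $79.5^\circ<\theta^*(1)<80^\circ$, and $\theta^*(\mu)\sim2\sqrt\mu$ as $\mu\to0$.

### A. Convergence up to the Limit

**Theorem 1.** Let $\bar\theta\in(0,\pi/2)$. Put $r^*=\infty$ if $\bar\theta\le\theta^*(\mu)$, and otherwise

$$
r^*=\frac{\Delta_0D(\bar\theta)}{\sqrt{1-\mu^2D(\bar\theta)^2}} .
$$

1. For every $k>0$ and $r<r^*$, there is $c>0$ such that, on every path of slope at most $\bar\theta$, the solutions of (8) with $\|\mathbf e(0)\|\le r$ satisfy $\|\mathbf e(t)\|\le\|\mathbf e(0)\|\exp(-ct)$.
2. If $r>r^*$, there are a gain $k$ and a helix of slope $\bar\theta$ for which (8) has an equilibrium with $0<\|\mathbf e\|<r$.
3. Let $\bar\theta<\theta^*(\mu)$, and let $\dot{\mathbf p}_b=\mathbf v_{\rm LOS}+\boldsymbol\delta(t)$ with $\boldsymbol\delta$ locally bounded. There is $c>0$ such that, on every path of slope at most $\bar\theta$,
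$$
\frac{d}{dt}\|\mathbf e\|\le-\frac{c\|\mathbf e\|}{1+\|\mathbf e\|}+\|\boldsymbol\delta\|
$$
almost everywhere. In particular, $\boldsymbol\delta\to0$ implies $\mathbf e\to0$.

*Proof:* Fix $L<D(\bar\theta)$. By Lemma 1, $W>0$ whenever $|\theta_p|\le\bar\theta$ and $0<Y^2+Z^2\le L^2$. Near the origin, $W=CY^2+Z^2+O(\|(Y,Z)\|^3)$ uniformly in $\theta_p$. By compactness, there is $c_0>0$ with $W/\sqrt{1+Z^2}\ge c_0(Y^2+Z^2)$ on this disc. There, (10) gives

$$
\frac{d}{dt}\frac{\|\mathbf e\|^2}{2}\le-\frac{kx^2}{\sqrt{1+x^2}}-\frac{c_0U(y^2+z^2)}{\Delta}.\tag{13}
$$

On the ball $\|\mathbf e\|\le r$, we may take $L=r/\sqrt{\Delta_0^2+\mu^2r^2}<D(\bar\theta)$. The ball is therefore invariant, and item 1 follows.

For item 3, take $L=1/\mu<D(\bar\theta)$, so that (13) holds everywhere. The tracking error adds at most $\|\mathbf e\|\|\boldsymbol\delta\|$ to its right-hand side. Both denominators are at most a constant times $1+\|\mathbf e\|$, which gives the claim.

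For item 2, let $\theta_p=\bar\theta$. Choose $(Y,Z)$ with $Y>0$ and $W<0$, close to a point that attains $D(\bar\theta)$. Then $\cos\gamma<0<\sin\gamma$, so $\Omega_z<0$. Set

$$
\begin{gathered}
X=\frac{W\tan\bar\theta}{\Omega_z\sqrt{1+Z^2}},\qquad
\mathbf e=\frac{\Delta_0[X,Y,Z]^{\rm T}}{\sqrt{1-\mu^2(X^2+Y^2+Z^2)}},\\
k=-\frac{U\Omega_z\cot\bar\theta}{h(x)},\qquad
\iota=-\frac{\Omega_z}{y\sin\gamma}.
\end{gathered}\tag{14}
$$

The numbers $X$, $k$ and $\iota$ are positive. By (4), $\dot\xi=U\sin\gamma/S$, so $\iota\dot\xi y=-U\Omega_z/S$. Hence $\dot x=\dot z=0$ in (8). The choice of $X$ makes (10) vanish, so $\dot y=0$ as well. As $(Y,Z)$ tends to the minimizing point, $X\to0$ and $\|\mathbf e\|\to r^*$. ∎

### B. False Orbits beyond the Limit

Consider paths with

$$
\theta_p\equiv\theta,\qquad \frac1{\iota(\xi)}=\frac1{\iota(0)}+\epsilon\max(\xi,0).\tag{15}
$$

For $\epsilon=0$, this is a circular helix of radius $\cos\theta/\iota$. For $\epsilon>0$, it is a widening spiral. Descending and oppositely turning paths follow by reflection.

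**Theorem 2.** Let $\mu\ge0$, $\theta^*(\mu)<\theta<\pi/2$ and $k\ge U\cot\theta$. There are $c,\iota_0,\epsilon_0>0$ such that the following holds whenever $0<\iota(0)\le\iota_0$.

1. If $\epsilon=0$, then (8) has a locally exponentially stable equilibrium $\mathbf e\neq0$. At this equilibrium, the barycenter traces a coaxial helix at distance at least $c/\iota$ from the path.
2. If $0<\epsilon\le\epsilon_0$, then for a nonempty open set of initial conditions, the distance from the barycenter to the path grows linearly in time.
3. If $\mu=0$, then as $\iota\to0$, the slope of the false helix tends to $\pi/2-\theta$. The ratio of its radius to that of the path tends to $\tan^2\theta$.

Consequently, if $\mu>0$ and $k\ge U\cot\theta^*(\mu)$, then **$\bar\theta$ is admissible if and only if $\bar\theta\le\theta^*(\mu)$**. For $\mu=1$, the condition $k\ge U/5$ suffices.

*Remark:* The limiting curve in item 3 is a rotated copy of the locus of the path's centers of curvature.

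*Proof:* We rescale the cross-track error, find a stable equilibrium of the limiting system, and show that it lies off the path.

*Scaling.* Let $\boldsymbol\eta=\iota[y,z]^{\rm T}=\rho[\cos\varphi,\sin\varphi]^{\rm T}$. For $\xi>0$, (8) becomes

$$
\dot x=-kh(x)+C\eta_1\dot\xi,\qquad
\dot{\boldsymbol\eta}=\iota\left(U\begin{bmatrix}\Omega_y\\\Omega_z\end{bmatrix}+\dot\xi\begin{bmatrix}-S\eta_2-\iota Cx\\S\eta_1\end{bmatrix}-\epsilon\dot\xi\boldsymbol\eta\right).\tag{16}
$$

In the quadrant $\eta_1,\eta_2>0$, the angles $\gamma$ and $b$ extend smoothly to $\iota=0$, where they depend only on $\varphi$. For $\mu>0$, this follows from

$$
(Y,Z)=\boldsymbol\eta\big/\sqrt{\mu^2\rho^2+\iota^2(\Delta_0^2+\mu^2x^2)} .
$$

For $\mu=0$, we have $\gamma=\theta+\pi/2-\arctan(\iota\Delta_0/\eta_2)$ and $b=\pi/2-\arctan(\iota\Delta_0/\eta_1)$. At $\iota=0$, this gives

$$
(\Omega_x,\Omega_y,\Omega_z)=(SC,\ S,\ -C^2).\tag{17}
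$$

Thus (16) has the form (12) with $\zeta=x$.

*Reduced system.* Set $\iota=\epsilon=0$ in $F$ and $H$. The equation $\dot x=0$ gives $\dot\xi=U\Omega_x/(1-C\eta_1)$. Define

$$
g=\Omega_y\cos\varphi+\Omega_z\sin\varphi,\qquad f=\Omega_y\sin\varphi-\Omega_z\cos\varphi .
$$

In the slow time $\tau$ with $d\tau=U\iota\,dt$, the reduced system is

$$
\frac{d\rho}{d\tau}=g(\varphi),\qquad 
\frac{d\varphi}{d\tau}=-\frac{f(\varphi)}{\rho}+\frac{S\,\Omega_x(\varphi)}{1-C\rho\cos\varphi}.\tag{18}
$$

There is $\varphi^0\in(0,\pi/2)$ at which $g=0$, $g'<0$ and $\pi/2<\gamma\le\theta+\pi/2$. For $\mu>0$, this is Lemma 1, item 3, because $g=-\mu W/\sqrt{1+Z^2}$ on the circle of radius $1/\mu>D(\theta)$. For $\mu=0$, it follows from $g=S\cos\varphi-C^2\sin\varphi$.

At $\varphi^0$, (3) and (4) give $\Omega_y>0$ and $\Omega_x>0$. Since $g=0$, we have $(\Omega_y,\Omega_z)=f(\sin\varphi,-\cos\varphi)$, and so $f>0$.

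We also have $\Omega_x'\le0$ at $\varphi^0$. Indeed, $\gamma$ and $\cos b$ are nondecreasing in $\varphi$, and by (3), $\Omega_x$ decreases in each of them when $\gamma\in(\pi/2,\pi)$. Differentiating $f^2+g^2+\Omega_x^2=1$ then gives $f'\ge0$.

By (4), the system (18) has an equilibrium at $\varphi^0$ with $\rho^0=f/\sin\gamma$. There,

$$
\boldsymbol\eta^0=\frac{[-\Omega_z,\ \Omega_y]^{\rm T}}{\sin\gamma},\qquad
q:=1-C\eta_1^0=\frac{S\Omega_x}{\sin\gamma}>0,\qquad
\dot\xi=\frac{U\sin\gamma}{S}>0 .\tag{19}
$$

The corresponding $x^0$ solves $kh(x^0)=U|\Omega_z|\cot\theta$. A solution exists because $|\Omega_z|<1$ and $k\ge U\cot\theta$.

*Stability.* The fast derivative is $F_\zeta=-kh'(x^0)q<0$. The Jacobian of (18) at the equilibrium is

$$
\begin{bmatrix}
0&g'\\[1mm]
\dfrac f{\rho^2}+\dfrac{SC\Omega_x\cos\varphi}{q^2}&\ -\dfrac{f'}\rho+\dfrac{S\Omega_x'}q-\dfrac{SC\Omega_x\rho\sin\varphi}{q^2}
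\end{bmatrix}.
$$

Its trace is negative and its determinant is positive. It is similar to $\mathbf A/U$, so Lemma 2 applies. We obtain a stable equilibrium when $\epsilon=0$, and a small invariant neighborhood for all small $\epsilon\geq0$. In that neighborhood, $\dot\xi$ has a positive lower bound.

*Distance to the path.* In the path frame and in units of $1/\iota$, the helix is

$$
s\mapsto\big[C^2\sin s+S^2s,\ \ C(1-\cos s),\ \ SC(\sin s-s)\big]^{\rm T}.
$$

If the first coordinate vanishes at some $s\ne0$, then $|s|>\pi$, and the third coordinate has modulus $|s|\tan\theta>\pi\tan\theta$. On the other hand, (19) gives $0<\eta_2^0\le|\cot\gamma|\le\tan\theta$. Hence $(0,\boldsymbol\eta^0)$ has positive distance from the helix.

For small $\epsilon$, the rescaled spiral is uniformly close to this helix on bounded intervals of $s$. Its remaining points are far away, since they have vertical offset $S|s|$. The barycenter therefore stays at distance at least $c/\iota(\xi)$ from the whole path. For $\epsilon>0$, this bound grows linearly in time. This proves items 1 and 2.

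Finally, let $\mu=0$. By (17) and (19), $\boldsymbol\eta^0=[C,S/C]^{\rm T}$. The rescaled horizontal offset from the axis has components $\eta_1^0-C=0$ and $S\eta_2^0=S^2/C$, while the path has radius $C$. The climb angle is $\pi-\gamma=\pi/2-\theta$. This proves item 3. ∎

### C. Underactuated Vehicles

We now show that the false orbits survive the sway, heave and formation dynamics.

**Lemma 3.** Let Assumption 1 and the hypotheses of Theorem 2 hold. On the paths (15), the closed loop (1), (5)–(7) locally has the form (12), with

$$
\boldsymbol\zeta=(x,\tilde{\boldsymbol\sigma}_1,\dots,\tilde{\boldsymbol\sigma}_{n-1},v_1,w_1,\dots,v_n,w_n),\qquad
\boldsymbol\epsilon=(\epsilon,G_0,\mathbf R_p^{\rm T}\mathbf V_c).
$$

It satisfies the hypotheses of Lemma 2 at $\boldsymbol\zeta^0=(x^0,\mathbf 0)$ and $\boldsymbol\eta^0$.

*Proof:* See Appendix C. ∎

**Theorem 3.** Let Assumption 1 and the hypotheses of Theorem 2 hold. Consider any $n\ge1$, any formation gain $\lambda\mathbf I$ with $\lambda>0$, and any formation whose spacings exceed the activation distance of collision avoidance. Let the autopilots be exact.

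If $\iota(0)>0$, $\epsilon\geq0$, $|G_0|$ and $\|\mathbf V_c\|$ are sufficiently small, then the closed loop has a nonempty open set of solutions whose barycenter stays at distance at least $c/\iota(\xi)$ from the path (15), for a fixed $c>0$. For $\epsilon>0$, this distance grows linearly in time. For $\epsilon=0$ and $\mathbf V_c=\mathbf 0$, these solutions include a locally exponentially stable steady motion. Along all of them, the pitch angles stay in a compact subset of $(0,\pi/2)$.

*Proof:* Apply Lemma 2 to the system of Lemma 3. In a small invariant neighborhood, the formation errors are small, so collision avoidance stays inactive and (5) is valid. The pitch angles are close to $\pi-\gamma\in(0,\pi/2)$, and $\dot\xi$ is close to its value in (19). The distance estimate is the one in Theorem 2. ∎

### D. Arbitrary Along-Track Gains

Theorem 2 needs $k\ge U\cot\theta$. Paths that alternately climb and dive show that a smaller gain helps little, if at all.

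**Theorem 4.** Let $k>0$ be arbitrary. If $\mu=0$, no positive slope is admissible. If $\mu=1$, the slope $81^\circ$ is not admissible. Both statements remain true under any prescribed positive bound on $|\kappa|$ and $|\iota|$.

*Proof:* Let $\mathbf d=\mathbf p_b-\mathbf p_p(\xi)$. Then $\dot{\mathbf d}=\mathbf R_p[-kh(x),U\Omega_y,U\Omega_z]^{\rm T}$, so $\|\dot{\mathbf d}\|\le U+k$.

Fix $\theta,\beta\in(0,\pi/2)$, and write $S=\sin\theta$ and $C=\cos\theta$. Suppose that $\theta_p=\pm\theta$ and that $\mathbf d$ is horizontal with azimuth $\psi_p+\beta$. Then

$$
\mathbf e=\|\mathbf d\|[C\cos\beta,\ \sin\beta,\ \pm S\cos\beta]^{\rm T}.
$$

As $\|\mathbf d\|\to\infty$, the radial speed of $\mathbf d$ tends to a number $c_1$ that does not depend on the sign. Its downward speed tends to $\pm c_2$, where $c_2=kS+UC\Omega_z$ and $\Omega_z$ is taken for the upper sign. We first arrange that $c_1>0$ and $c_2\ne0$.

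For $\mu=0$, (17) gives

$$
c_1=US\sin\beta-(UC^2S+kC)\cos\beta,\qquad c_2=kS-UC^3 .
$$

Choose any $\theta$ below the given slope with $c_2\neq0$, and then choose $\beta$ close to $\pi/2$.

For $\mu=1$, let $\theta=81^\circ$. By Theorem 2, we may assume $k<U\cot\theta$. Choose $\beta$ with $S\cos\beta=1/3$, so that $Z=1/3$ and $Y^2=1-1/(9S^2)$. Then (9) gives $-W>0.172\cdot0.271\cdot2.70-1/9$. Hence

$$
c_1=-\frac{UW}{\sqrt{1+Z^2}}-\frac{k\cot\theta}{3}>(0.013-0.009)\,U>0 .
$$

Since $\Omega_z$ is analytic and nonconstant in $\beta$, a small change of $\beta$ ensures $c_2\ne0$.

Next, suppose that the vertical component $d_z$ is bounded, that the relative azimuth is near $\beta$, and that $|\theta_p|\le\theta$. We claim that $\dot\xi\ge k/2$ for large $\|\mathbf d\|$. Since $h(x)\to1$, it suffices to show $\Omega_x\ge-o(1)$. For $\mu=1$, (4) gives $\Omega_x\ge\sqrt2-1$. For $\mu=0$, we have $\cos b\to0$. The other term $\sin\theta_p\sin\gamma$ of $\Omega_x$ can be negative only if $z\sin\theta_p<0$, which forces $\sin\theta_p=O(1/\|\mathbf d\|)$. This proves the claim.

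Because $\xi$ increases, we can build the path along one solution, in rounds. Each round begins with a smooth transition of fixed length $L_0$, long enough to respect the curvature bound. The transition brings $\psi_p$ to the azimuth of $\mathbf d$ at the start of the round, minus $\beta$. It brings $\theta_p$ to whichever of $\pm\theta$ drives the starting value of $d_z$ toward zero. It lasts at most $T_0=2L_0/k$. A straight leg of duration $T_1$ follows, where

$$
\tfrac12\min(c_1,|c_2|)\,T_1\ge(U+k)T_0+1 .
$$

During a round, $\mathbf d$ moves by at most $B=(U+k)(T_0+T_1)$.

Start with $\mathbf d$ horizontal, at relative azimuth $\beta$, and sufficiently long. As long as $|d_z|\le2B$, the radial and vertical speeds on each leg have the signs of their limits and at least half their moduli. By induction, every round ends with $|d_z|\le B$ and increases $\|\mathbf d\|$ by at least one. Hence $\|\mathbf e\|\to\infty$. ∎

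### E. Removing the Limit

**Proposition 1.** Let $\bar\theta<\bar\gamma<\pi/2$, and clip $\gamma$ in (2) to $[-\bar\gamma,\bar\gamma]$ before forming $\mathbf v_{\rm LOS}$. Then item 1 of Theorem 1 holds with $r^*=\infty$ for every $\mu\ge0$.

*Proof:* Let $\gamma$ denote the clipped angle, and let $Z'=\tan(\gamma-\theta_p)$. Then

$$
Y\Omega_y+Z\Omega_z=-\frac{W(Y,Z')}{\sqrt{1+Z'^2}}+(Z-Z')\Omega_z .
$$

The first term is negative for $(Y,Z)\ne0$ by Lemma 1, item 1. If $\gamma=\bar\gamma$, then $Z\ge Z'$, and (3) gives $\Omega_z\le-\sin(\bar\gamma-\bar\theta)<0$. The case $\gamma=-\bar\gamma$ is symmetric, so the second term is never positive. The clip is inactive near $(Y,Z)=0$. The compactness argument of Theorem 1 therefore gives (13) on every ball. ∎

*Remark:* The position of the clip matters. For $\mu=0$ and $\theta>45^\circ$, the false orbit of a wide helix is less steep than the path. A pitch limit above $\theta$, applied after (6), is then inactive on that orbit.

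## VI. Numerical Results

The values in this section are rounded evaluations of the formulas above. The proofs do not use them.

| Slope $\theta$ | 30° | 45° | 60° | 80° |
|---|---|---|---|---|
| $D(\theta)$ | 12.8 | 5.06 | 2.54 | 0.986 |

Solving $D(\theta)=1$ gives $\theta^*(1)\approx79.8^\circ$. On paths of slope 45°, a constant lookahead distance guarantees convergence from errors of about five lookahead distances. A growth rate $\mu\ge0.2$ makes the convergence global.

False orbits also occur at moderate sizes. Take the values $U=k=1$ and $\Delta_0=5$ from [1], with $\mu=0$ and $\theta=45^\circ$. Equations (14) then hold at $Z=7$ and $Y\approx7.49$, which corresponds to a helix of radius 34 m. The equilibrium is $\mathbf e\approx[0.8,\ 37.4,\ 35.0]^{\rm T}$ m. Its characteristic polynomial is approximately

$$
s^3+0.216s^2+0.0053s+0.00010,
$$

which is Hurwitz. At this equilibrium, the barycenter climbs at 53° on a helix of radius 25.5 m.

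## VII. Conclusions and Future Work

Decoupled LOS guidance has a real slope limit, which is set by the growth rate of the lookahead distance and cannot be raised by bounding the curvature. For the law of [1] with $k\ge U/5$, it equals $D^{-1}(1)\approx79.8^\circ$.

For smaller gains, we have only located the limit between this value and 81°. Our convergence results concern the guidance loop and its response to velocity tracking errors. They do not show that the vehicles (1) realize every command, since a command may pass through the vertical, where (1) is singular. A global analysis of the clipped law together with the underactuated dynamics remains open.

## Appendix A: Proof of Lemma 1

*Item 1.* By symmetry, assume $\theta_p\ge0$. With $m=1-1/N\in[0,1)$, (9) expands to

$$
W=(1-mS^2)Z^2-mS(N+1-C)Z+mC(N+1).
$$

For $Z\le0$, all three terms are nonnegative, and they vanish together only at the origin. For $Z>0$ and $C-SZ\ge0$, (9) gives $W\ge Z^2>0$.

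*Item 2.* By item 1, only $Z>\cot\theta$ matters. There, $P=Z^2/(SZ-C)-SZ$, and so

$$
W=-\frac{SZ-C}{N}\,\big(N^2-PN-1-SZ\big).\tag{20}
$$

The quadratic has one negative root and the root $N_\theta(Z)>1$. Thus $W\le0$ if and only if $N\ge N_\theta(Z)$, and the inequalities are strict together. This gives (11).

Let $E=Z^2+N_\theta(Z)^2-1$, and substitute $SZ-C=\exp(t)$. Then $Z$, $P$ and $1+SZ$ are positive combinations of exponentials of $t$, and hence are log-convex. Log-convexity is preserved by sums, products and positive powers, so $N_\theta^2$ is convex in $t$. Since $Z^2$ is strictly convex, so is $E$. Moreover, $E\to\infty$ as $t\to\pm\infty$, locally uniformly in $\theta$. The minimum is therefore attained and is continuous in $\theta$.

At a minimizing point, $W=0$ and $N>1$. Increasing $\theta$ increases both $SZ-C$ and $N+1+SZ$. By (9), $W$ then becomes negative at this point, and hence also at points closer to the origin. So $D$ is strictly decreasing.

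Taking $Z=2\cot\theta$ in (11) shows that $D\to0$ as $\theta\to\pi/2$, and that $D\le(4+o(1))/\theta^2$ as $\theta\to0$. For the lower bound, $(SZ-2C)^2\ge0$ gives

$$
\frac{Z^2}{SZ-C}\ge\frac{4C}{S^2}.\tag{21}
$$

Hence $N_\theta\ge P\ge4C^3/S^2$, and $D\sim4/\theta^2$ follows.

*Item 3.* On the circle of radius $L>D(\theta)$, we have $N^2-N_\theta^2=L^2-E$. By (20), $W$ is a smooth positive multiple of $E-L^2$ there. Take the larger root of $E=L^2$. Strict convexity gives $dE/dZ>0$ at this root, and $Y^2=N_\theta^2-1>0$. The claim follows because $Z$ increases with $\varphi$ when $Y>0$.

*Item 4.* At $\theta=80^\circ$, take $Z=1/3$ and $Y^2=8/9$. Then

$$
W<\tfrac19-0.154\cdot0.272\cdot2.70<0,
$$

so $D(80^\circ)<1$.

Now let $\theta=79.5^\circ$, $Y^2+Z^2\le1$ and $Z>\cot\theta$. From $N\le\sqrt{2-Z^2}$, we get $N\le\sqrt2(1-Z^2/4)$ and $1/N\ge(1+Z^2/4)/\sqrt2$. Therefore,

$$
\Big(1-\frac1N\Big)(N+1+SZ)\le\frac1{\sqrt2}+\Big(1-\frac1{\sqrt2}\Big)Z-\frac{3Z^2}{4\sqrt2}<0.748 .
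$$

Since $4C/S^2>0.753$, (9) and (21) give $W>0$. Hence $D(79.5^\circ)>1$. ∎

## Appendix B: Proof of Lemma 2

The Jacobian of $(F,H)$ with respect to $(\boldsymbol\zeta,\boldsymbol\eta)$ has determinant $\det F_\zeta\det\mathbf A\ne0$. The implicit function theorem therefore gives the equilibrium.

As $(\iota,\boldsymbol\epsilon)\to0$, exactly $\dim\boldsymbol\zeta$ eigenvalues of the linearization tend to those of $F_\zeta$. To find the others, evaluate the characteristic polynomial at $\iota s$ and divide by $\iota^{\dim\boldsymbol\eta}$. The result tends to $\det(-F_\zeta)\det(s\mathbf I-\mathbf A)$. The remaining eigenvalues, divided by $\iota$, thus tend to those of $\mathbf A$. This proves item 1.

For item 2, let $\boldsymbol\zeta^*(\boldsymbol\eta)$ solve $F=0$ at zero parameters. Put $\tilde{\boldsymbol\zeta}=\boldsymbol\zeta-\boldsymbol\zeta^*(\boldsymbol\eta)$ and $\tilde{\boldsymbol\eta}=\boldsymbol\eta-\boldsymbol\eta^0$. Use the norms defined by quadratic Lyapunov functions of $F_\zeta$ and $\mathbf A$. If $\iota+\|\boldsymbol\epsilon\|\le\delta$, then near the base point

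$$
\frac d{dt}|\tilde{\boldsymbol\zeta}|\le-c|\tilde{\boldsymbol\zeta}|+K\delta,\qquad
\frac d{dt}|\tilde{\boldsymbol\eta}|\le\iota\big(-c|\tilde{\boldsymbol\eta}|+K|\tilde{\boldsymbol\zeta}|+K\delta\big)
$$

with constants $c,K>0$. For any small $r>0$, the set where $|\tilde{\boldsymbol\eta}|\le r$ and $|\tilde{\boldsymbol\zeta}|\le cr/(2K)$ is therefore invariant once $\delta$ is small enough. ∎

## Appendix C: Proof of Lemma 3

At the base point, all commands equal $\mathbf v_{\rm LOS}$, whose flight-path angle is $\pi-\gamma$. Let $a=\cos(\pi-\gamma)\in(0,1)$. The speeds and angles in (6) are smooth near this point.

*Well-posedness.* Equations (5)–(7) are implicit in $u_1,\dots,u_n$ and $\dot\xi$. At the base point, the product of cosines in (6) has zero differential. The commands depend on $\dot\xi$ only through $\iota\dot\xi$. The Jacobian with respect to the unknowns is thus triangular with unit diagonal. Hence $u_i$, $\dot\xi$, $\theta_i$ and $\psi_i-\psi_p$ are locally unique smooth functions of $(\boldsymbol\zeta,\boldsymbol\eta,\iota)$.

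It follows that $\dot x$, $\dot{\tilde{\boldsymbol\sigma}}_i$, $\dot{\boldsymbol\eta}/\iota$ and $\dot\iota=-\epsilon\iota^2\dot\xi$ are smooth functions of the state and the parameters. Substituting $\dot\theta_i$ and $\dot\psi_i$ into (1) gives linear equations for all $\dot v_i$ and $\dot w_i$. At the base point, their matrix is diagonal with entries $1+aX_v/U$ and $1-X_w/U$. These are positive by Assumption 1. The closed loop therefore has the form (12).

*Reduced system.* Set $\iota=0$ and $\boldsymbol\epsilon=\mathbf 0$, and fix $\boldsymbol\eta$ near $\boldsymbol\eta^0$. If all $\tilde{\boldsymbol\sigma}_i$, $v_i$ and $w_i$ vanish, every vehicle moves with the constant velocity $\mathbf v_{\rm LOS}$. Together with the value of $x$ that makes $\dot x=0$ in (16), this solves $F=0$. The reduced system is thus (18), whose Jacobian is Hurwitz. It remains to show that $F_\zeta$ is Hurwitz.

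*Fast system.* Let $\mathbf n$ be the vehicles' starboard unit vector at the base point, expressed in the path frame. To first order, the pitch correction in (6) cancels the heave velocity. The yaw correction $-v_i/U$ cancels the fraction $a$ of the sway velocity. With $\bar v=\frac1n\sum_iv_i$, the linearization is therefore

$$
\dot{\tilde{\boldsymbol\sigma}}_i=-\lambda\tilde{\boldsymbol\sigma}_i+(1-a)(v_i-\bar v)\,\mathbf n .
$$

The components orthogonal to $\mathbf n$ decay at rate $\lambda$.

Let $l_i=\mathbf n^{\rm T}\tilde{\boldsymbol\sigma}_i$. The commanded course changes by $-\lambda l_i/(Ua)$, so $a\dot\psi_i=-(\lambda\dot l_i+a\dot v_i)/U$. By (1),

$$
(U+aX_v)\,\dot v_i=UY_vv_i-\lambda X_v\dot l_i .
$$

Since $\sum_il_i=0$, the mean $\bar v$ has the eigenvalue $UY_v/(U+aX_v)<0$. Each pair $(l_i,v_i-\bar v)$ has the characteristic polynomial

$$
(U+aX_v)s^2+\big(\lambda(U+X_v)-UY_v\big)s-\lambda UY_v .
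$$

All its coefficients are positive by Assumption 1.

The variables $w_i$ and $x$ do not enter these equations. Each $w_i$ is driven by the formation errors and has the eigenvalue $UY_w/(U-X_w)<0$. Finally, $x$ affects no other fast variable at $\iota=0$, and its eigenvalue is $-kh'(x^0)q<0$. Thus $F_\zeta$ is block triangular with Hurwitz diagonal blocks. ∎
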